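# The Price of Not Knowing Which Constraint Failed: Online Linear Programming with Noise-Free Feasibility Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online linear programming with $m$ unobserved constraints in $\mathbb R^d$. The decision set and the cost vector change adversarially, and the learner is told, without noise, only whether its solution was feasible. We assume that costs and constraint values are bounded by one, and that the origin lies in every decision set and satisfies every constraint with a known slack $\gamma$. We give an algorithm with expected regret $\tilde O(md\min\{m,d,1/\gamma\})$ and expected constraint violation $O(md\log(2/\gamma))$, both independent of the horizon. If each failure also names one violated constraint, a second algorithm lowers the regret to $\tilde O(md)$. For $4\le m\le e^{d/40}$, $\gamma\le 1/12$ and a sufficiently long horizon, we prove lower bounds on the sum of regret and violation that match both results up to factors logarithmic in $md/\gamma$. The algorithms are not computationally efficient.

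**Keywords:** Online Learning, Linear Programming, Membership Feedback, Minimax Regret

## 1. Introduction

In this paper, we determine how much feedback is needed to solve a changing linear program by trial and error. Consider an operator who routes traffic through a network with unknown capacities. Demands and available routes change daily. After each decision the operator learns whether the network coped, but may not learn which link was overloaded or by how much. Can the operator still learn to route almost optimally, and what would it be worth to know the link?

Yang et al. (n.d.) formulated linear programming with unobserved constraints (LPUC) with changing decision sets and obtained regret and violation of order $d\sqrt T\log T$. Their analysis, like that of Gangrade et al. (2024), uses a noisy real-valued measurement of *every* constraint. They also propose feedback that only indicates which constraints are violated, and they experiment with it, but their theorems do not cover it.

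Discrete feedback is understood in other settings. One fixed program with a known interior point can be solved with $\tilde O(d^2)$ membership queries (Lee et al., 2018). Without such a point, finding a feasible solution can take exponentially many trials even if a violated constraint is named (Bei et al., 2015). Jabbari et al. (2016) allow changing programs but reveal the optimal solution after each round.

The closest work is on contextual search. Liu et al. (2021) obtain total loss $O(D^2)$ for classes of covering dimension $D$, which gives $\tilde O(m^2d^2)$ for our problem when every decision set is a segment. Cosson et al. (2026) obtain the optimal Euclidean rate for bilateral trade, where a failure does not reveal which of two agents refused. In these problems the learner chooses one number per round. Here it chooses a point of a $d$-dimensional set that may never be offered again, and it must notice when a better solution lies in a direction it has not tried.

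We develop two algorithms, LPUC-BIT and LPUC-IDX, and prove nearly matching lower bounds. We assume noise-free feedback, bounded costs and constraint values, and a known solution with slack $\gamma$ in every decision set. For $4\le m\le e^{d/40}$, $\gamma\le1/12$ and a sufficiently long horizon, the minimax sum of regret and violation is as follows.

| Feedback | Regret + violation |
|---|---|
| feasible or infeasible | $\tilde\Theta(md\min\{m,d,1/\gamma\})$ |
| one violated constraint, chosen adversarially | $\tilde\Theta(md)$ |
| all violated constraints | $\tilde\Theta(md)$ |

One bit per round therefore keeps the total loss bounded forever. In this range, and up to logarithms, not knowing which constraint failed costs a factor $\min\{m,d,1/\gamma\}$, and naming a single violated constraint removes that factor. To our knowledge, no horizon-free bound was known for general decision sets under any of these feedback models. Because our feedback is noise-free, the results do not subsume the guarantees above for noisy measurements.

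**Notations:** We write $[z]_+=\max\{0,z\}$ and
$$k=\min\{m,d\},\quad \kappa=\min\{m,d,1/\gamma\},\quad \Lambda=2/\gamma,\quad L=\log(2md/\gamma),\quad \epsilon_j=2^{-j}\ \ (j\ge1).$$
The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

## 2. Problem Setting

In round $t$ the learner receives a decision set $\mathcal S_t$ and a cost vector $c_t$, and faces the program
$$\min\ c_t^\top x\quad\text{s.t.}\quad a_i^\top x\le b_i\ \ (i=1,\dots,m),\quad x\in\mathcal S_t. \tag{1}$$
The constraints $(a_i,b_i)$ are fixed and unknown. The pair $(\mathcal S_t,c_t)$ may depend on all earlier rounds. The learner plays $x_t\in\mathcal S_t$ and receives one of three kinds of feedback.

- *Bit feedback* says whether $x_t$ satisfies all the constraints.
- *Index feedback* also names one violated constraint, chosen by the adversary, if $x_t$ is infeasible.
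- *Sign feedback* lists all violated constraints.

The learner knows $m$, a compact convex set $\mathcal X\subset\mathbb R^d$ and a number $\gamma\in(0,1]$ such that:

1. Each $\mathcal S_t$ is compact and convex, $0\in\mathcal S_t\subseteq\mathcal X$, and $|c_t^\top x|\le1$ on $\mathcal S_t$.
2. $|a_i^\top x-b_i|\le1$ for all $x\in\mathcal X$ and all $i$.
3. $b_i\ge\gamma$ for all $i$.

Some known feasible point is needed under bit feedback, since otherwise the feasible region could be any one of $2^d$ disjoint cubes.

Let $x_t^*$ be an optimal solution of (1). We use the two metrics of Yang et al. (n.d.):
$$\mathrm{Regret}(T)=\sum_{t=1}^T|c_t^\top x_t-c_t^\top x_t^*|,\qquad \mathrm{Violation}(T)=\sum_{i=1}^m\sum_{t=1}^T[a_i^\top x_t-b_i]_+ .$$

## 3. Algorithms

Both algorithms choose a direction $u\in\mathcal S_t$ and play a multiple $su$ with $s\in[0,1]$. They choose $s$ in the same way and differ in how they choose $u$.

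We take parameter vectors in the span of $\mathcal X$, with norm $\|w\|=\max_{x\in\mathcal X}|w^\top x|$ and unit ball $\mathbb B$. Put $w_i^*=a_i/b_i$. Assumptions 2 and 3 give $|a_i^\top x|\le2$ on $\mathcal X$ and $w_i^*\in\Lambda\mathbb B$. For a tuple $W=(w_i)$ of vectors in $\Lambda\mathbb B$, define
$$r_W(u)=\frac1{\max\{1,\max_i w_i^\top u\}}\in[1/\Lambda,1],\qquad v_t(u)=-c_t^\top u,\qquad \mathrm{OPT}_t(W)=\max_{u\in\mathcal S_t}v_t(u)\,r_W(u).$$
We write $r$ and $\mathrm{OPT}_t$ for the true tuple $W^*$. Then $su$ is feasible exactly when $s\le r(u)$, and $\mathrm{OPT}_t=-c_t^\top x_t^*\in[0,1]$. Moving every $w_i$ by at most $\epsilon$ changes $r_W$ and $\mathrm{OPT}_t(W)$ by at most $\epsilon$.

Let $\mathcal N_j$ be an $\epsilon_j$-net of $\Lambda\mathbb B$ with $|\mathcal N_j|\le(3\Lambda2^j)^d$. Let $W^{(j)}\in\mathcal N_j^m$ be within $\epsilon_j$ of $W^*$ in every component.

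**Predicting the boundary.** We let the net points bet on the feedback and play where the bets balance, as in defensive forecasting (Vovk et al., 2005). Put $\psi(z)=\operatorname{sign}(z)\min\{1,[|z|-1]_+\}$. For every $j\ge1$ there are two kinds of bettors.

- Each $W\in\mathcal N_j^m$ starts with capital $2^{-j-1}/|\mathcal N_j|^m$ and has stake $\psi((r_W(u)-s)/\epsilon_j)$ at $(u,s)$.
- Each $w\in\mathcal N_j$ starts with capital $2^{-j-1}/|\mathcal N_j|$ and has stake $\min\{0,\psi((r_w(u)-s)/\epsilon_j)\}$.

The total initial capital is one. Let $B_t(u,s)$ be the sum of capital times stake over all bettors at the start of round $t$. This function is continuous, and $B_t(u,1/\Lambda)\ge0\ge B_t(u,1)$. Hence
$$R_t(u)=\max\{s\in[1/\Lambda,1]:B_t(u,s)\ge0\}$$
is well defined and upper semicontinuous, and $B_t(u,R_t(u))=0$. It is our prediction of $r(u)$.

> **Procedure** Probe$(u,\delta)$
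>
> 1) Draw $\xi$ uniformly from $\{-1,0,1\}$, set $s=\min\{1,R_t(u)+\xi\delta\}$, and play $su$.
>
> 2) If $\xi=0$, multiply each bettor's capital by $1+Y\cdot(\text{its stake at }(u,s))$, where $Y=1$ if $su$ was feasible and $Y=-1$ otherwise.
>
> 3) Return $Z=1$ if $\xi=-1$ and $su$ was infeasible, or if $\xi=1$, $R_t(u)+\delta\le1$ and $su$ was feasible. Otherwise return $Z=0$.

Thus $Z=1$ signals a prediction error of at least $\delta$. We use the margins
$$\delta(\rho)=\frac{\rho^3\gamma^4}{2^{29}m^3d^2}\le\frac{\rho}{mdL},\qquad \rho\in[0,1].$$

**Choosing a direction under bit feedback.** Let $\bar u_t$ maximize $v_t(u)R_t(u)$ over $\mathcal S_t$, and let $V_t\in[0,1]$ be the maximum. It is attained because $\{(u,s):B_t(u,s)\ge0\}$ is closed and $0\in\mathcal S_t$. Always playing along $\bar u_t$ is not enough, since $R_t$ may be accurate there and too pessimistic elsewhere. The following lemma, proved in Section 5.2, detects this by a small perturbation.

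**Lemma 1** *For every $\rho\in(0,1]$ there is a distribution $\pi$ on $\bar u_t+(\rho/\Lambda)(\mathcal S_t-\bar u_t)$ with $\pi(\{\bar u_t\})\ge1/2$ and the following property. For every $W\in(\Lambda\mathbb B)^m$ with $\Delta:=\mathrm{OPT}_t(W)-V_t\ge\rho$,*
$$\pi\big(|R_t-r_W|>\delta(\rho)\big)\ge2^{-12}\max\{1/k,\gamma\Delta\}.$$

A perturbation of size $\rho$ costs $O(\rho)$, so a fixed $\rho$ cannot give a horizon-free bound. Algorithm 1 lets hypotheses *object* when they claim a better optimum, and it sets $\rho$ according to the weight of the objectors. The weights are updated as for sleeping experts (Freund et al., 1997), with $\alpha_j=2^{-16}\max\{1/k,\gamma\epsilon_j\}$.

> **Algorithm 1** LPUC with bit feedback (LPUC-BIT)
>
> Set $\omega_j(W)=1/|\mathcal N_j|^m$ for all $j\ge1$ and $W\in\mathcal N_j^m$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1) Compute $R_t$, $\bar u_t$, $V_t$ and the sets $O_{t,j}=\{W\in\mathcal N_j^m:\mathrm{OPT}_t(W)\ge V_t+2\epsilon_j\}$.
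>
> 2) Set $p_{t,j}=\omega_j(O_{t,j})/(1+\omega_j(\mathcal N_j^m))$ and $\rho_t=\max_j\epsilon_jp_{t,j}/k$.
>
> 3) Draw $u_t$ from the distribution of Lemma 1 with $\rho=\rho_t$. If $\rho_t=0$, take $u_t=\bar u_t$.
>
> 4) Set $Z_t=\text{Probe}(u_t,\delta(\rho_t))$.
>
> 5) Call level $j$ *active* if $\epsilon_j\ge\rho_t$. For each active $j$ and each $W\in O_{t,j}$, multiply $\omega_j(W)$ by $1+Z_t-\alpha_j$.

**Choosing a direction under index feedback.** The parameters consistent with index feedback form a product of convex sets. Algorithm 2 chooses its direction optimistically over this product, in the spirit of LPUC-UCB (Yang et al., n.d.).

> **Algorithm 2** LPUC with index feedback (LPUC-IDX)
>
> Set $K_i=\Lambda\mathbb B$ for $i=1,\dots,m$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1) Let $(u_t,W_t)$ maximize $v_t(u)r_W(u)$ over $u\in\mathcal S_t$ and $W\in\prod_iK_i$.
>
> 2) Set $\rho_t=[r_{W_t}(u_t)-R_t(u_t)]_+$ and run $\text{Probe}(u_t,\delta(\rho_t))$.
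>
> 3) If $x_t$ is feasible, intersect every $K_i$ with $\{w:w^\top x_t\le1\}$. If constraint $i$ is named, intersect $K_i$ with $\{w:w^\top x_t\ge1\}$.

Neither algorithm needs to know $T$. Both use nets of exponential size at every scale, and we make no claim about running time.

## 4. Performance Guarantees

**Theorem 1** *Under Assumptions 1–3 and bit feedback, Algorithm 1 satisfies, for every $T$ and every constraint $i$,*
$$\mathbb E\,\mathrm{Regret}(T)\le C\,md\,\kappa\,L\log\frac{2k}{\kappa},\qquad \mathbb E\sum_{t=1}^T[a_i^\top x_t-b_i]_+\le C\,d\log\frac2\gamma .$$
*In particular, $\mathbb E\,\mathrm{Violation}(T)\le C\,md\log(2/\gamma)$.*

**Theorem 2** *Under Assumptions 1–3 and index feedback, Algorithm 2 satisfies $\mathbb E\,\mathrm{Regret}(T)\le C\,mdL$ and the violation bounds of Theorem 1, for every $T$.*

**Theorem 3** *Let $4\le m\le e^{d/40}$, $\gamma\le1/12$ and $T\ge md\kappa$. For each of the following two feedback models there are a set $\mathcal X$, a fixed cost vector and a fixed sequence of decision sets such that every randomized algorithm has, on some constraints satisfying Assumptions 1–3,*
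$$\mathbb E[\mathrm{Regret}(T)+\mathrm{Violation}(T)]\ \ge\ \begin{cases}c_0\,md\,\kappa/\log^2(2\kappa)&\text{under bit feedback,}\\ c_0\,md&\text{under sign feedback.}\end{cases}$$

Sign feedback is at least as informative as index feedback, so these theorems give the table in Section 1. The decision sets in Theorem 3 are simplices of dimension below $d$. We do not claim the lower bounds under the additional assumption of Yang et al. (n.d.) that every decision set contains a cube around the origin. The upper bounds hold with or without that assumption.

## 5. Proofs

By conditioning on the adversary's randomness, we may assume in the upper bounds that the adversary is deterministic. Volumes are taken in the affine hull of the set concerned.

### 5.1 Two basic lemmas

The first lemma is a standard fact about convex bodies.

**Lemma 2** *Let $u$ be uniform on a compact convex set $K$ of dimension at most $d$. Let $a$ be affine with $M=\max_K|a|>0$. Then $\mathbb P(|a(u)|\le z)\le4dz/M$.*

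*Proof.* We may assume that $M>2z$ and that the event is nonempty. The range of $a$ on $K$ is then an interval of length at least $M/2$. The set $K$ contains the cones over any level set of $a$ whose apexes are a minimizer and a maximizer of $a$. Hence the density of $a(u)$ is at most $d$ divided by that length. ∎

For both algorithms, write $\delta_t=\delta(\rho_t)$ and $x_t=s_tu_t$, and let $e_t=|R_t(u_t)-r(u_t)|$ be the prediction error.

**Lemma 3** *Both algorithms have the following properties.*

*(a) For $\epsilon\in(0,1]$, $\mathbb E\,\#\{t:e_t\ge\epsilon\}\le Cmd\log(\Lambda/\epsilon)$. Consequently $\mathbb E\sum_te_t\le Cmd\log\Lambda$.*

*(b) For every $i$, $\mathbb E\sum_t[a_i^\top x_t-b_i]_+\le Cd\log\Lambda+2\,\mathbb E\sum_t\delta_t$.*

*(c) If $Z_t=1$, then $e_t\ge\delta_t$. If $e_t>\delta_t$, then $Z_t=1$ with probability at least $1/3$ given the past and $u_t$.*

*Proof.* Capitals stay nonnegative. They change only at points where $B_t=0$, so their total remains one.

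(a) Choose $j$ with $3\epsilon_j\le\epsilon<6\epsilon_j$. Since $|r_{W^{(j)}}-r|\le\epsilon_j$, every nonzero stake of the bettor $W^{(j)}$ has the sign of $Y$. This bettor therefore never loses. Its capital doubles whenever $\xi_t=0$ and $e_t\ge3\epsilon_j$, so there are at most $\log_2(2^{j+1}|\mathcal N_j|^m)\le Cmd\log(\Lambda/\epsilon)$ such rounds. As $\xi_t$ is independent of the past and of $u_t$, the expected number of rounds with $e_t\ge\epsilon$ is at most three times this bound. Integrating over $\epsilon\in(0,1]$ gives the second claim.

(b) Consider the bettor $w\in\mathcal N_j$ nearest to $w_i^*$. Its stake is nonzero only if $s>r_{w_i^*}(u)$, and then $su$ is infeasible. So it never loses either. It doubles whenever $\xi_t=0$ and $R_t(u_t)-r_{w_i^*}(u_t)\ge3\epsilon_j$. The argument of (a), with $|\mathcal N_j|$ in place of $|\mathcal N_j|^m$, gives
$$\mathbb E\sum_t[R_t(u_t)-r_{w_i^*}(u_t)]_+\le Cd\log\Lambda .$$
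If $x_t$ violates constraint $i$, then
$$a_i^\top x_t-b_i=(a_i^\top u_t)\big(s_t-r_{w_i^*}(u_t)\big)\le2[R_t(u_t)-r_{w_i^*}(u_t)]_++2\delta_t .$$

(c) Both claims follow from the definition of $Z_t$, because $su_t$ is feasible exactly when $s\le r(u_t)$, and $r\le1$. ∎

### 5.2 The test distribution

The next lemma is the geometric core of Theorem 1. It plays the role that exploratory distributions play in bandit convex optimization (Bubeck and Eldan, 2018; Lattimore, 2020). Here the reference function $G$ is arbitrary, and we need only a very small discrepancy, but we need it with large probability.

**Lemma 4** *Let $S\subset\mathbb R^d$ be compact and convex, let $G:S\to[0,\infty)$ be Borel, and let $n\ge1$ and $\epsilon\in(0,1]$. Put $\delta=\epsilon^2/(2^{16}n^3d^2)$, and let $\mathcal A$ be the set of affine functions bounded by $1$ in absolute value on $S$. There is a distribution $\pi$ on $S$ with the following property. If $f$ is a maximum of at most $n$ functions from $\mathcal A$ and $D:=-\min_Sf\ge\epsilon$, then*
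$$\pi(|f-G|>\delta)\ge\tfrac1{32}\max\{1/\min\{n,d\},\,D\}.$$

*Proof.* The claim is trivial if $S$ is a point, so assume it is not. Note that $D\le1$. Distances between affine functions are measured in the supremum norm on $S$. Set $\sigma=\eta=\epsilon/16$ and $\tau=1/(8n^2d)$, so that $\delta=\sigma\tau\eta/(32nd)$.

A *patch* is a set $P=(1-\sigma\tau)p+\sigma\tau S$ with $p\in S$. It is *flat with model* $\ell\in\mathcal A$ if $|G-\ell|\le\delta$ on at least $3/4$ of its volume.

*Claim.* If $P$ is flat with model $\ell$ and no piece of $f$ is within distance $\eta$ of $\ell$, then $|f-G|>\delta$ on at least $1/4$ of $P$.

To prove this, let $a$ be the difference between a piece and $\ell$. For $x\in S$ we have
$$\sigma\tau\,a(x)=a\big((1-\sigma\tau)p+\sigma\tau x\big)-(1-\sigma\tau)a(p).$$
Since $p\in P$, it follows that $\max_P|a|>\sigma\tau\eta/2$. By Lemma 2, $|a|\le2\delta$ on at most a fraction $16d\delta/(\sigma\tau\eta)=1/(2n)$ of $P$. So $|f-\ell|>2\delta$ on at least half of $P$, and flatness gives the claim.

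For $x\in S$, let $Q(x)=(1-\sigma)x+\sigma S$. We construct $\pi$ in three cases, which depend on $G$ but not on $f$.

*Case 1: some $Q=Q(x)$ contains no flat patch.* Draw $y$ uniformly from $Q$, and then draw $u$ uniformly from the patch $P_y=(1-\tau)y+\tau Q\subseteq Q$.

Let $a$ be a difference of two pieces of $f$ that is not identically zero on $Q$. On $P_y$ we have $|a-a(y)|\le2\tau\max_Q|a|$. By Lemma 2, $a$ changes sign on $P_y$ with probability at most $8d\tau$. There are at most $n^2/2$ pairs of pieces, so with probability at least $1/2$ the function $f$ equals a single piece on $P_y$. As $P_y$ is not flat, $|f-G|>\delta$ on more than $1/4$ of it. Hence $\pi(|f-G|>\delta)\ge1/8$.

Otherwise, every $Q(x)$ contains a flat patch. Choose models $\ell_1,\ell_2,\dots$ of flat patches $P_1,P_2,\dots$ greedily, with pairwise distances greater than $2\eta$. Stop when $2n$ have been chosen or no further one can be added.

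*Case 2: $2n$ models are chosen.* Draw $l$ uniformly and then $u$ uniformly from $P_l$. Each piece of $f$ is within $\eta$ of at most one $\ell_l$. So the claim applies to at least half of the patches, and $\pi(|f-G|>\delta)\ge1/8$.

*Case 3: fewer than $2n$ models are chosen.* Fix $x\in S$, and let $\ell$ be the model of a flat patch in $Q(x)$. At some $u\in Q(x)$ we have $\ell(u)\ge G(u)-\delta\ge-\delta$, and therefore $\ell(x)\ge-\delta-2\sigma$. Some $\ell_l$ is within $2\eta$ of $\ell$. Thus
$$\max_l\ell_l(x)\ge-\delta-2\sigma-2\eta\ge-5\epsilon/16\qquad\text{for all }x\in S.$$
By the minimax theorem, there is a probability vector $\lambda$ with $\sum_l\lambda_l\ell_l\ge-5\epsilon/16$ on $S$. By Carathéodory's theorem in the space of affine functions, we may take its support to have size at most $\min\{2n,d+2\}\le3\min\{n,d\}$. Draw $l$ from the equal mixture of $\lambda$ and the uniform distribution on its support. Then draw $u$ uniformly from $P_l$.

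Let $x^*$ minimize $f$, and call $l$ *exposed* if $\ell_l(x^*)>f(x^*)+\eta$. No piece of $f$ is within $\eta$ of an exposed model, so the claim applies to its patch. We have
$$\sum_l\lambda_l\big(\ell_l(x^*)-f(x^*)\big)\ge D-5\epsilon/16\ge11D/16 .$$
The unexposed indices contribute at most $\eta\le D/16$ in total, and every difference is at most $2$. So the exposed indices have $\lambda$-mass at least $5D/16$. In particular, the support contains an exposed index. Therefore
$$\pi(|f-G|>\delta)\ge\tfrac14\cdot\tfrac12\max\Big\{\frac{5D}{16},\ \frac1{3\min\{n,d\}}\Big\},$$
which implies the lemma. ∎

*Proof of Lemma 1.* Drop the subscript $t$, and put $S'=\bar u+(\rho/\Lambda)(\mathcal S-\bar u)$ and $G=V/R-v$. By the definition of $V$, we have $G\ge0$ and $G(\bar u)=0$. Apply Lemma 4 on $S'$ to $G/(12\rho)$, with $n=m+1$ and $\epsilon=\rho/(24\Lambda)$. Let $\pi$ be the equal mixture of the resulting distribution and the point mass at $\bar u$.

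Given $W$, put $f=V/r_W-v$. This is a maximum of $m+1$ affine functions. Each is bounded by $2\Lambda$ on $\mathcal S$, and so varies by at most $4\rho$ on $S'$. Also,
$$|f-G|\le\Lambda^2|r_W-R|. \tag{2}$$
If $|f(\bar u)|>\rho^2/(2\Lambda)$, then (2) gives $|R(\bar u)-r_W(\bar u)|>\delta(\rho)$, and we are done.

Otherwise, let $x^*$ be an optimal solution for $W$. Then $r_W(x^*)=1$ and $f(x^*)=-\Delta$. By convexity and $\Delta\ge\rho$,
$$f\big(\bar u+(\rho/\Lambda)(x^*-\bar u)\big)\le\frac{\rho^2}{2\Lambda}-\frac{\rho\Delta}{\Lambda}\le-\frac{\rho\Delta}{2\Lambda}.$$
Discard the pieces that attain the maximum nowhere on $S'$. The remaining ones are bounded on $S'$ by $|f(\bar u)|+8\rho\le12\rho$. So Lemma 4 applies to $f/(12\rho)$, with $D\ge\Delta/(24\Lambda)=\gamma\Delta/48$. It shows that, with $\pi$-probability at least $\max\{1/k,\gamma\Delta\}/3072$,
$$|f-G|>\frac{12\rho\,\epsilon^2}{2^{16}(m+1)^3d^2}\ge\Lambda^2\delta(\rho).$$
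By (2), this proves the lemma. ∎

The events in Lemma 1, indexed by $W$, form a class of finite VC dimension, and the constant $2^{-12}$ leaves slack. We may therefore replace the distribution from Lemma 4 by the empirical distribution of a large finite sample. The game tree up to any horizon is then finite, so no question of measurability arises.

### 5.3 Proof of Theorem 1

*Step 1: a level gains little from prediction errors.* Fix $j$. Suppose $Z_t=1$ and $p_{t,j}\in(2^{-l-1},2^{-l}]$ with $l\ge0$. Then $\rho_t\ge2^{-j-l-1}/k$, and Lemma 3(c) gives $e_t\ge\delta(2^{-j-l-1}/k)$. By Lemma 3(a), the expected number of such rounds is at most $Cmd(j+l+L)$. Summing over $l$,
$$\mathbb E\sum_tp_{t,j}Z_t\le Cmd(j+L). \tag{3}$$

*Step 2: the perturbations are summable.* The quantity $\Phi_j=1+\omega_j(\mathcal N_j^m)$ starts at $2$ and is always at least $1$. It is multiplied by $1+p_{t,j}(Z_t-\alpha_j)$ when $j$ is active, and is unchanged otherwise. Using $\log(1+z)\le z$ and (3), after round $T$ we have
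$$\mathbb E\log\Phi_j+\alpha_j\,\mathbb E\sum_{t:\,j\text{ active}}p_{t,j}\le Cmd(j+L). \tag{4}$$
The level that attains the maximum defining $\rho_t$ is active. Since $k\alpha_j\ge2^{-16}$,
$$\mathbb E\sum_t\rho_t\le\sum_j\frac{\epsilon_j}{k\alpha_j}\,Cmd(j+L)\le CmdL. \tag{5}$$
Hence $\mathbb E\sum_t\delta_t\le C$, and Lemma 3(b) gives the violation bound.

*Step 3: the truth objects rarely.* Put $\Delta_t=\mathrm{OPT}_t-V_t$. Let $n_j$ count the rounds in which $j$ is active and $W^{(j)}\in O_{t,j}$. In such a round $\Delta_t\ge\epsilon_j\ge\rho_t>0$. By Lemma 1 applied to $W^*$ and Lemma 3(c), the conditional probability that $Z_t=1$ is at least $5\alpha_j$. Moreover,
$$\log(1+Z_t-\alpha_j)\ge Z_t\log2+\log(1-\alpha_j)\ge Z_t\log 2-2\alpha_j .$$
So $\log\omega_j(W^{(j)})$ gains at least $\alpha_j$ in conditional expectation in each such round, and it does not change in other rounds. It starts at $-m\log|\mathcal N_j|$ and never exceeds $\log\Phi_j$. By (4),
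$$\mathbb E\,n_j\le Cmd(j+L)/\alpha_j .$$

If $\Delta_t>0$, choose $j$ with $3\epsilon_j\le\Delta_t<6\epsilon_j$. Then $W^{(j)}\in O_{t,j}$. Either round $t$ is counted by $n_j$, or $j$ is inactive and $\Delta_t<6\rho_t$. Therefore
$$\mathbb E\sum_t[\Delta_t]_+\le CmdL+Cmd\sum_j(j+L)\min\{k\epsilon_j,1/\gamma\}\le Cmd\,\kappa L\log\frac{2k}\kappa. \tag{6}$$
For the last inequality, each term with $j\le\lceil\log_2(2k/\kappa)\rceil$ is at most $C\kappa L$, and the remaining terms sum to at most $C\kappa L$.

*Step 4: the regret.* Put $g_t(u)=v_t(u)r(u)$, so that $g_t(u)\le\mathrm{OPT}_t$ on $\mathcal S_t$. Since $|s_t-r(u_t)|\le e_t+\delta_t$,
$$|c_t^\top x_t-c_t^\top x_t^*|\le\mathrm{OPT}_t-g_t(u_t)+e_t+\delta_t. \tag{7}$$
The point $u_t$ lies in $\bar u_t+(\rho_t/\Lambda)(\mathcal S_t-\bar u_t)$. Hence $|r(u_t)-r(\bar u_t)|\le2\rho_t$ and $|v_t(u_t)-v_t(\bar u_t)|\le\rho_t$, which gives
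$$\mathrm{OPT}_t-g_t(u_t)\le\Delta_t+|R_t(\bar u_t)-r(\bar u_t)|+3\rho_t .$$
The middle term is at most twice the conditional mean of $e_t$, because $u_t=\bar u_t$ with probability at least $1/2$. Thus
$$\mathbb E\,\mathrm{Regret}(T)\le\mathbb E\sum_t\big([\Delta_t]_++3e_t+4\rho_t\big).$$
Lemma 3(a), (5) and (6) complete the proof. ∎

### 5.4 Proof of Theorem 2

We always have $w_i^*\in K_i$, so $\mathrm{OPT}_t\le v_t(u_t)r_{W_t}(u_t)$ and $v_t(u_t)\ge0$. By (7), which holds for both algorithms, the regret in round $t$ is at most $\rho_t+2e_t+\delta_t$. By Lemma 3, it suffices to show that $\mathbb E\sum_t\rho_t\le CmdL$. We use the inflated volumes of Liu et al. (2021).

Fix $j\ge1$, put $z=\delta(\epsilon_j)$, and consider the rounds with $\rho_t\in(\epsilon_j,2\epsilon_j]$. By Lemma 3(a), the expected number of these with $e_t\ge z$ is at most $Cmd(j+L)$.

Now take such a round with $e_t<z$, and write $R=R_t(u_t)$. We have $z\le\delta_t$ and $R+\delta_t\le R+\rho_t\le1$. So $\xi_t=-1$ produces a feasible solution, and $\xi_t=1$ produces an infeasible one. Let $i$ be the constraint that would be named in the second case. Put
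$$K=K_i+z\mathbb B,\qquad a(w)=w^\top u_t-1/R,\qquad h=3\Lambda^2\delta_t .$$
After the feasible answer, the updated set $K_i+z\mathbb B$ lies in $\{a\le h\}$. After the infeasible answer, it lies in $\{a\ge-h\}$.

The $i$th component $w$ of $W_t$ satisfies $a(w)\le1/(R+\rho_t)-1/R\le-\rho_t$. By Lemma 2, the slab $\{|a|\le h\}$ contains at most a fraction $4dh/\rho_t\le1/3$ of $K$. One of the two answers therefore removes at least a third of the volume of $K$, and that answer occurs with probability at least $1/3$.

The potential $\sum_i\log\mathrm{vol}(K_i+z\mathbb B)$ never increases, and its total decrease is at most $md\log(1+\Lambda/z)\le Cmd(j+L)$. In each round just considered, it falls by at least $\frac13\log\frac32$ in conditional expectation. Hence the expected number of rounds with $\rho_t\in(\epsilon_j,2\epsilon_j]$ is at most $Cmd(j+L)$. Multiplying by $2\epsilon_j$ and summing over $j$ proves the theorem. ∎

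### 5.5 Proof of Theorem 3

In each episode of the construction, exactly one of $q$ facets is missing, and the learner can test only one facet per round. The difficulty is to fit about $md/\log q$ such episodes into $m$ linear constraints. We do so by encoding permutations, using the fact that two strings differ exactly when some bit differs. This is the standard nondeterministic protocol for non-equality (Kushilevitz and Nisan, 1997).

*Construction.* Let $q=2^\nu\ge2$ satisfy
$$q\le d/8,\qquad 2q\nu\le m,\qquad 6q\le1/\gamma. \tag{8}$$
The hypotheses imply $d\ge56$, so $q=2$ is allowed. Put $n=\lfloor d/4\rfloor\ge d/5$ and $N=\lfloor m/(2q\nu)\rfloor\le e^{n/8}$.

Choose $h_1,\dots,h_N\in\{0,1\}^n$ with pairwise Hamming distances at least $n/4$. A greedy choice works, because by Hoeffding's inequality a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. For each $g\in[N]$ and $p\in[n]$, independently draw a uniformly random hidden bijection $\phi_{g,p}:[q]\to\{0,1\}^\nu$.

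A *context* is a triple $(g,p,\lambda)$ with $\lambda\in\{0,1\}^\nu$. Encode it as $\chi=(\mathbf e_p,\lambda,h_g)$, where $\mathbf e_p$ is the $p$th basis vector of $\mathbb R^n$. Its decision set is
$$\mathcal S(g,p,\lambda)=\Big\{(y,z,z\chi):\ y\in\mathbb R_+^q,\ \ \textstyle\sum_jy_j\le z\le1\Big\}.$$
This uses $q+1+2n+\nu\le d$ coordinates, and any others are set to zero. Let $\mathcal X$ be the convex hull of these sets. The cost is $-\sum_jy_j$.

For each $(g',j,l,\beta)\in[N]\times[q]\times[\nu]\times\{0,1\}$, define
$$M=\mathbf 1\{\lambda_l\ne\beta\}+\mathbf 1\{\phi_{g',p}(j)_l=\beta\}+\tfrac4n\,\mathrm{dist}(h_g,h_{g'})\in[0,6].$$
Each term is an affine function of $\chi$, so $zM$ is linear in $(z,z\chi)$. We may therefore impose the linear constraint
$$\tfrac16\big(y_j-(1-z)/q-zM\big)\le0. \tag{9}$$
There are $2q\nu N\le m$ of these, and any remaining constraints are $0\le1$. The left side of (9) is bounded by $1$ in absolute value on $\mathcal X$ and equals $-1/(6q)$ at the origin. So Assumptions 1–3 hold.

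*One context.* Either $M=0$ or $M\ge1$. If $M\ge1$, then (9) holds on the whole decision set, because $y_j\le z$. We have $M=0$ exactly when $g'=g$ and $\beta=\lambda_l\ne\phi_{g,p}(j)_l$.

Let $J=\phi_{g,p}^{-1}(\lambda)$. For every $j\ne J$, at least one constraint has $M=0$. For $j=J$, none does. A point of the decision set is thus feasible exactly when
$$y_j\le(1-z)/q\qquad\text{for all }j\ne J. \tag{10}$$
The point with $y_J=z=1$ is optimal and has cost $-1$.

The regret of a round is $A=1-\sum_jy_j\ge1-z$. Its violation $A'$ satisfies $6A'\ge\sum_{j\ne J}y_j-(1-z)$. Hence $2A+6A'\ge1-y_J$, and so
$$A+A'\ge(1-y_J)/6\ge0. \tag{11}$$

*Bit feedback.* For each pair $(g,p)$, present the first $q/2$ labels $\lambda$ in a fixed order. Repeat each context for an *episode* of $H=\lceil q/4\rceil$ rounds. This takes $NnqH/2\le md\kappa$ rounds, and later rounds use the decision set $\{0\}$.

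It suffices to consider a deterministic learner against the random bijections. Fix an episode, and condition on the values of $J$ in all earlier episodes. By (10), these determine all earlier feedback. The current $J$ is then uniform on a set $\mathcal C$ with $|\mathcal C|\ge q/2+1\ge2H$.

Say that a point *tests* $j$ if $j$ is the only index with $y_j>(1-z)/q$. A point that tests $j$ is feasible exactly when $j=J$. For a point that tests no index, the feedback does not depend on $J$.

Let $y^1,\dots,y^H$ be the $y$-components that the learner plays if every test fails. Let $\mathcal T$ be the set of indices tested in the first $H-1$ of these rounds. If $J\notin\mathcal T$, this is the actual sequence of plays. Since $\sum_jy_j^i\le1$, inequality (11) shows that the expected loss in the episode is at least
$$\frac16\sum_{i=1}^H\frac1{|\mathcal C|}\sum_{j\in\mathcal C\setminus\mathcal T}(1-y^i_j)\ \ge\ \frac H6\cdot\frac{|\mathcal C|-H}{|\mathcal C|}\ \ge\ \frac q{48}.$$
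There are $Nnq/2$ episodes, and $N\ge m/(4q\nu)$. The total expected loss is therefore at least $mdq/(1920\,\nu)$.

Take the largest $q$ allowed by (8). Then $q\le\kappa$. Since $2q$ violates (8), we also have $q\log_2(2q)\ge\kappa/16$. This gives the first bound.

*Sign feedback.* Take $q=2$, so that each pair $(g,p)$ is presented for a single round. The set of violated constraints in that round depends only on the played point and on $\phi_{g,p}$. Hence $J$ is uniform on two values and independent of all earlier feedback. By (11), each of the $Nn\ge md/40$ rounds has expected loss at least $1/12$. This gives the second bound. ∎

## References

X. Bei, N. Chen, and S. Zhang. Solving linear programming with constraints unknown. In *ICALP*, 2015.

S. Bubeck and R. Eldan. Exploratory distributions for convex functions. *Mathematical Statistics and Learning*, 1, 2018.

R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme, and M. Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.

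Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. In *COLT*, 2024.

S. Jabbari, R. Rogers, A. Roth, and Z. S. Wu. Learning from rational behavior: Predicting solutions to unknown linear programs. In *NIPS*, 2016.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2, 2020.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

W. Yang, S. Mannor, and H. Xu. Online linear programming with unobserved constraints. Manuscript, n.d.
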